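# One Line Suffices: A Simple Proof of Exact Poly-Time Extraction of a Three-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Granot showed that a depth-three ReLU network in general position can be reconstructed exactly from membership queries in polynomial time. The main work in their proof is to tell first-layer neurons from second-layer ones, and then to find their signs. We show that one greedy pass over the gradients along a single line does both, with no further queries. This gives a short proof of their theorem, with a deterministic algorithm and fewer general position assumptions.

## 1 Introduction

A neural network offered as a black box may reveal its weights through its answers. For ReLU networks, the usual attack finds points where the function bends and compares the gradients on the two sides. It was developed for depth two by Milli et al. (2019), Jagielski et al. (2020) and Chen et al. (2021), and for deeper networks by Rolnick and Kording (2020) and Carlini et al. (2020). Daniely and Granot (2023) proved that depth-three networks can be extracted exactly in polynomial time.

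At depth three, a bend reveals neither the layer of the neuron that caused it nor the side on which that neuron is active. Daniely and Granot find the layer by a randomized test on pairs of candidate hyperplanes. Its analysis uses Gaussian anti-concentration, a tail bound and a union bound over activation patterns. A separate test then finds the active sides. We give:

1. A **single deletion rule**, with a one-paragraph proof, that replaces both tests.
2. As a result, a self-contained proof of their theorem by a **deterministic** algorithm, using three of their six regularity conditions.

The rule is as follows. List the jumps of the gradient along a line, from left to right. Go through the list in this order, and delete a jump whenever the leftmost gradient lies in the span of the other remaining jumps. The survivors are exactly the first-layer neurons that switch off along the line. The mirror image of this pass finds those that switch on.

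## 2 Results

As in Daniely and Granot (2023), queries and real arithmetic are exact. The algorithm knows a general position parameter $\delta\in(0,1)$, but not the widths. We write $\phi(s)=\max(s,0)$ and $L=\log(2/\delta)$. Our general position assumption is that certain axes are *$\delta$-clean* (Section 3.2). It follows from their $\delta$-regularity (Section 3.3).

### 2.1 Depth Two Networks

Let
$$F(y)=\sum_{k=1}^{q}u_k\,\phi(\langle v_k,y\rangle+c_k),\qquad y\in\mathbb R^n. \tag{1}$$
To *reconstruct* $F$ on a set is to output a network of this form, plus an affine function, whose sum equals $F$ on that set.

**Theorem 1.** *A deterministic polynomial-time algorithm reconstructs $F$:*

*(a) on $\mathbb R^n_+$, with $O(nqL)$ queries in $\mathbb R^n_+$, if the positive half-axes are $\delta$-clean;*

*(b) on $\mathbb R^n$, with $O(q(n+L))$ queries, if the first axis is $\delta$-clean.*

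These are the query bounds of their Theorems 2 and 1. Only part (a) is needed for depth three.

### 2.2 Depth Three Networks

Let $F$ be as in (1) with $n=d_1$ and $q=d_2$, and let
$$N(x)=F(\phi(Wx+b)),\qquad W\in\mathbb R^{d_1\times d}. \tag{2}$$
By positive homogeneity of $\phi$, we scale the rows $w_j$ of $W$ to unit length. We assume:

- **(A1)** The rows of $W$ are linearly independent, so $d_1\le d$.
- **(A2)** For every $y\in\mathbb R_+^{d_1}$ and every $j$, the one-sided derivative of $F$ at $y$ in direction $e_j$ is non-zero.
- **(A3)** The first axis is $\delta$-clean for $N$, and the positive half-axes are $\delta$-clean for $F$.

**Theorem 2.** *Under (A1)–(A3), a deterministic algorithm with oracle access to $N$ finds $W$ and $b$, up to the order of the neurons, and reconstructs $F$ on $\mathbb R_+^{d_1}$. It thereby reconstructs $N$ on all of $\mathbb R^d$. It uses $O(d_1d_2(d+L))$ queries and $\mathrm{poly}(d,d_1,d_2,L)$ time.*

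This contains the main result of Daniely and Granot, their Theorem 3.

### 2.3 Novelty of the Reconstruction

Earlier methods identify the layer of a bend by querying elsewhere. Rolnick and Kording (2020) and Daniely and Granot (2023) test whether the bend extends to a whole hyperplane. Carlini et al. (2020) look for normals that recur at several points, and Duan and Tang (2026) compare three parallel lines. To our knowledge, it is new that the *order* of the jumps on one line lets a greedy pass determine both layer and sign (Lemma 3).

The other ingredients are known, and we prove them here. Lemma 1 is a variant of the standard line search. The method of Theorem 1, the argument for Lemma 2(i) and the reduction in Section 3.5.3 are due to Daniely and Granot. The normal form (3) is essentially the hyperplane representation of Gegenfurtner et al. (2026). Lemma 2(ii) underlies the system-of-equations method of Canales-Martínez et al. (2024), which finds the signs once the first-layer rows are known up to scale. The deletion loop is the familiar reverse-delete procedure (Kruskal, 1956).

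## 3 Proofs

### 3.1 Notations and Terminology

We write $e_i$ for the standard basis vectors, $B(x,\delta)$ for an open ball, and $\mathbb R_+=[0,\infty)$. For the network (2), put $\ell_j(x)=\langle w_j,x\rangle+b_j$ and $P_j=\{\ell_j=0\}$. Neuron $j$ is *active* at $x$ if $\ell_j(x)>0$. The span of the empty set is $\{0\}$.

### 3.2 Piecewise Linear Functions

Let $f:\mathbb R^n\to\mathbb R$ be continuous and piecewise linear with finitely many pieces. A point is *critical* if $f$ is affine on no neighborhood of it. A hyperplane is *critical* if its critical points form a set of dimension $n-1$. Every critical point lies on a critical hyperplane, since polyhedra of smaller dimension cannot disconnect a ball.

Let $e=\pm e_i$ and $h(t)=f(te)$ for $t\ge0$. The half-axis $\mathbb R_+e$ is **$\delta$-clean** for $f$ if:

- **(C1)** The critical points $te$ on it satisfy $\delta\le t<1/\delta$ and are at least $\delta$ apart.
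- **(C2)** For each such point $x$, exactly one critical hyperplane meets $B(x,\delta)$, and its unit normal $\nu$ satisfies $|\langle\nu,e\rangle|\ge\delta$.
- **(C3)** Different pieces of $h$ carry different affine functions.

An axis is $\delta$-clean if both of its halves are, and it meets every critical hyperplane.

In (C2), $f$ is given on the two halves of the ball by distinct affine functions that agree on the hyperplane. So *the gradient jumps at $x$ by a non-zero multiple of $\nu$*. In particular, the critical points on the half-axis correspond exactly to the breakpoints of $h$. Between them $\nabla f$ is locally constant, hence constant.

**Lemma 1.** *The $m$ critical points on a $\delta$-clean half-axis can be found with $O((m+1)L)$ queries. The gradients on the two sides of any one of them cost $O(n)$ more. If $e=e_i$, all queries lie in $\mathbb R^n_+$.*

*Proof.* Suppose we know the left end $a$ of a piece of $h$, initially $a=0$, and seek its right end $\beta\le\infty$. The values $h(a)$ and $h(a+\delta)$ give its affine function $\lambda$. For $t\ge a+\delta$,
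$$t\le\beta\iff h=\lambda\ \text{ at }\ t-\delta,\ t-\delta/2,\ t .$$
The forward implication is clear. Conversely, $(t-\delta,t)$ contains at most one breakpoint, and a single breakpoint would make the three points of the graph non-collinear. So $h=\lambda$ on this interval, and (C3) gives $t\le\beta$.

If $t=2/\delta$ passes this test, then $\beta=\infty$. Otherwise, $O(L)$ bisection steps give $t$ with $t\le\beta<t+\delta/2$. The values at $t+\delta/2$ and $t+\delta$ give the affine function of the next piece, which meets $\lambda$ at $\beta$. We continue from $a=\beta$.

For a critical point $x$, the points $x\pm\frac\delta2e$ are at distance at least $\delta^2/2$ from its hyperplane. Forward differences of step $\delta^2/4$ at these points give the two gradients exactly. ∎

### 3.3 General Position Assumption

Assumption (A2) is part of the derivative hypothesis of Daniely and Granot. Assumption (A1) is the surjectivity of $W$, which they include in general position (their Section 3.3) and use throughout their proof.

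Assumption (A3) follows from conditions 1, 2 and 5 of their $\delta$-regularity, recalled in Appendix A. Conditions 2 and 5 give (C2), so the critical points on an axis are the breakpoints along it. Condition 1 then gives (C1) and (C3). By condition 5, the first axis meets every critical hyperplane. They too scale the rows of $W$ to unit length, and Appendix A checks that this loses nothing.

### 3.4 Reconstruction of a Depth Two Network – Proof of Theorem 1

Using $\phi(s)=\phi(-s)+s$ and positive homogeneity, merge neurons that share a hyperplane, at the cost of an affine term. Discard those whose coefficient becomes zero. The remaining hyperplanes consist of critical points, so by (C1) they miss the origin. The same identities therefore give
$$F(y)=A(y)+\sum_k\alpha_k\,\phi(\langle p_k,y\rangle-1), \tag{3}$$
where $A$ is affine, the $p_k$ are distinct and non-zero, $\alpha_k\ne0$, and there are at most $q$ terms.

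Find the critical points on the given half-axes by Lemma 1. By (C2), exactly one term of (3) switches at each such point $y$. Moving away from the origin, the gradient jumps there by $\Delta=\alpha_kp_k$. Since $\langle p_k,y\rangle=1$, we obtain
$$\alpha_k=\langle\Delta,y\rangle,\qquad p_k=\Delta/\alpha_k .$$
We skip points on hyperplanes already found, so each term is measured at most once.

In case (b), every term is found. In case (a), the vector $p_k$ of a missed term has no positive coordinate, so that term vanishes on $\mathbb R^n_+$. In both cases, $F$ minus the terms found equals $A$ on the required domain, and queries at $0,e_1,\dots,e_n$ determine $A$. Each half-axis costs $O(qL)$ queries, and the gradients cost $O(nq)$ in total. ∎

### 3.5 Reconstruction of a Depth Three Network – Proof of Theorem 2

#### 3.5.1 Extracting the gradients along one line

Apply Lemma 1 to both halves of the first axis. This gives the critical points $x_1,\dots,x_m$ of $N$, ordered by first coordinate, and the gradients $g_0,\dots,g_m$ on the open segments into which they cut the axis. Put
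$$\Delta_r=g_r-g_{r-1}.$$
The first layer cuts the axis into at most $d_1+1$ intervals. Inside each, a second-layer neuron has an affine input and causes at most one breakpoint. Hence $m\le d_1+(d_1+1)d_2$.

**Lemma 2.**

*(i) Each $P_j$ crosses the axis at one of these points, $x_{r(j)}$, and $\Delta_{r(j)}$ is a non-zero multiple of $w_j$.*

*(ii) Each $g_r$ is a linear combination of the rows of $W$. The coefficient of $w_j$ is non-zero if and only if neuron $j$ is active on the $r$-th segment.*

*Proof.* By (A1), there is a vector $z_j$ with $Wz_j=e_j$. Moving along $z_j$ changes $\ell_j$ and no other $\ell_i$. So the one-sided derivative of $N$ at $x$ is

- non-zero in direction $z_j$ if $\ell_j(x)\ge0$, by (A2);
- zero in direction $-z_j$ if $\ell_j(x)\le0$.

On $P_j$ both statements hold, so all of $P_j$ is critical. Part (i) follows because the axis is clean.

Since $N$ is constant along $\ker W$, each $g_r$ lies in the row space of $W$. Its $w_j$-coefficient is $\langle g_r,z_j\rangle$, so the two statements also give (ii). ∎

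#### 3.5.2 Identifying the first layer and its directions

Let $S=\{j:\langle w_j,e_1\rangle<0\}$. These are the neurons active on the leftmost segment. Each $j\in S$ switches off at $x_{r(j)}$ and stays off.

> **Algorithm 1: Find the neurons that switch off**
>
> **Input:** $g_0$ and $\Delta_1,\dots,\Delta_m$.
>
> 1. Set $I=\{1,\dots,m\}$.
> 2. For $r=1,\dots,m$: if $g_0\in\mathrm{span}\{\Delta_s:s\in I\setminus\{r\}\}$, delete $r$ from $I$.
> 3. Return $I$.

**Lemma 3.** *Algorithm 1 returns $R=\{r(j):j\in S\}$.*

*Proof.* Suppose that all indices before $r$ were treated correctly, so that $I=R\cup\{r,\dots,m\}$. If $r\notin R$, then $I\setminus\{r\}$ contains $R$. By Lemma 2, $g_0$ lies in the span of the jumps indexed by $R$, so $r$ is deleted. Now let $r=r(j)$ with $j\in S$. Every other jump indexed by $I$ has $w_j$-coefficient zero: the earlier ones are multiples of other rows, and the later ones are differences of two gradients at which $j$ is inactive. The $w_j$-coefficient of $g_0$ is non-zero, so $r$ is kept. ∎

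Each returned index $r$ gives one neuron $j\in S$. Its row $w_j$ is the unit multiple of $\Delta_r$ with negative first coordinate, and $b_j=-\langle w_j,x_r\rangle$.

Now reverse the direction of the line: run the algorithm with $g_m$ in place of $g_0$ and in the order $r=m,\dots,1$. This gives the neurons whose rows have positive first coordinate. By Lemma 2(i), there are no others.

#### 3.5.3 Reconstruction of the top two layers

We now know $W$ and $b$. The order of the neurons only permutes the axes of $F$, which preserves (A3). Compute a right inverse $Z$ of $W$. Then
$$F(y)=N(Z(y-b))\qquad\text{for all }y\in\mathbb R^{d_1}_+,$$
so Theorem 1(a) reconstructs $F$ on $\mathbb R_+^{d_1}$. Since $\phi(Wx+b)$ always lies in this orthant, we have reconstructed $N$ everywhere.

The first step makes $O(m(d+L))$ queries, the second makes none, and the third makes $O(d_1d_2L)$. As $m=O(d_1d_2)$, the total is $O(d_1d_2(d+L))$. The $2m$ span tests and the computation of $Z$ are Gaussian eliminations, so the running time is polynomial. ∎

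## 4 Discussion and Social Impact

Lemmas 2 and 3 use nothing about $F$ beyond piecewise linearity and (A2). Under (A1), (A2) and a clean first axis, they recover the first layer of a network of any depth, in time polynomial in $d$, $L$ and the number of critical points on that axis.

In particular, a model's owner cannot protect its first layer by confining queries to a thin neighborhood of one such line. This conclusion relies on exact answers, as does the original theorem. We make no claim about the stability of the span tests under rounding.

## References

- I. A. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute and A. Shamir. Polynomial time cryptanalytic extraction of neural network models. *EUROCRYPT*, 2024. arXiv:2310.08708.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- S. Chen, A. R. Klivans and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
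- A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023. arXiv:2105.09673.
- M. Duan and P. Tang. Geometric critical point screening: clustering-free cryptanalytic extraction of neural network models. IACR ePrint 2026/1025, 2026.
- J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- M. Jagielski, N. Carlini, D. Berthelot, A. Kurakin and N. Papernot. High accuracy and high fidelity extraction of neural networks. *USENIX Security*, 2020.
- J. B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proc. Amer. Math. Soc.* 7, 1956.
- S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019. arXiv:1807.05185.
- D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020. arXiv:1910.00744.

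## A Regular Networks

This appendix compares hypotheses and is not used in the proofs of Theorems 1 and 2. Daniely and Granot call a network $\delta$-regular when both $N$ and $F$ satisfy the following.

1. Along each axis, the breakpoints satisfy $\delta\le|t|<1/\delta$ and stay away from a specified grid. The pieces have length at least $\delta$ and carry distinct affine functions.
2. For each critical point $x$ on an axis, exactly one critical hyperplane meets $B(x,\delta)$.
3. No critical hyperplane is shared by two neurons.
4. The sine of the angle between any two critical hyperplanes is at least $\delta$.
5. Every coordinate of the unit normal of a critical hyperplane has absolute value at least $\delta$.
6. A second-layer critical hyperplane occurs under only one activation pattern of the first layer.

**Scaling the rows loses nothing.** Suppose that (A1), (A2) and $\delta$-regularity hold before the rows are scaled. Scaling does not change $N$, so only the half-axes of $F$ need checking.

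Suppose $te_j$, with $t\ge0$, were critical for $F$. By conditions 1, 2 and 5, $t$ would be a positive breakpoint of $s\mapsto F(se_j)$. On the open set where $\ell_j>0$ and all other $\ell_i<0$, we have $N(x)=F(\ell_j(x)e_j)$. By (A1), this set meets $\{\ell_j=t\}$. That hyperplane would then be critical and parallel to the critical hyperplane $P_j$, contradicting condition 4. So the positive half-axes contain no critical points, and they are $\delta$-clean under every positive scaling.

Together with (3), this shows that condition 4, read literally, forces $F$ to be affine on the orthant. That is evidently stronger than intended. Theorem 2 does not assume condition 4, and the next observation shows that it covers the intended generic networks.

**Assumption (A3) is generic.** Let $d_1\le d$. Among weights satisfying (A2), all but a null set satisfy (A1), and also (A3) for some $\delta>0$.

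For a set $J$ of first-layer neurons, put $\Lambda_{k,J}=c_k+\sum_{j\in J}v_{kj}\ell_j$. Outside the zero sets of finitely many non-zero polynomials in the weights, $W$ has full row rank and the following hold.

- The functions $\ell_j$ and $\Lambda_{k,J}$ with $J\neq\emptyset$ each have exactly one zero on the first axis, and these zeros are distinct and non-zero. The same holds for the functions $\langle v_k,y\rangle+c_k$ on each axis of $\mathbb R^{d_1}$.
- The numbers $\sum_{k\in K}u_k\Lambda_{k,J}(0)$ are distinct for distinct pairs $(J,K)$ with $K\ne\emptyset$.

Every critical hyperplane is the zero set of a function in the first item. So it crosses the relevant axes, and (C1) and (C2) hold for small $\delta$.

The numbers in the second item are the constant terms of the affine functions computed where $J$ and $K$ are the active sets of the two layers; for $F$, take $J=\emptyset$. Assumption (A2) rules out $K=\emptyset$ on an interval. Points of an axis with the same active sets lie in the same piece, so (C3) holds. Finally, scaling the rows only changes the admissible $\delta$.
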